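# The buyer's price of American contingent claims on recombining lattices – the size of convex formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennanen and King expressed the buyer's price of an American contingent claim as a linear program on the scenario tree. The program has exponential size even when prices and payoffs recombine. It is also *monotone*: the payoffs enter only as coefficients of nonnegative variables on the income side of budget inequalities. We show that monotonicity forces the exponential size.

Take any arbitrage-free frictionless lattice with $K$ periods in which every nonterminal node is incomplete and has children with distinct price vectors. Every monotone convex maximization problem that gives the buyer's price for all payoffs in $[0,1]$ then has at least $2^K$ inequalities containing the payoffs. The number of variables and the remaining convex constraints are unrestricted. For a class of models with default, we find the minimum number exactly.

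If the payoffs may enter with both signs, we obtain an exact linear program of size polynomial in the lattice, with coefficients affine in the payoffs. This program extends to polyhedral constraints on the risky positions, where the original relaxation fails.

## 1 Introduction

A *lattice* is a market model in which different price histories may lead to the same node. The trinomial model with $K$ periods, for example, has $(K+1)^2$ nodes and $3^K$ scenarios. An *American contingent claim* (ACC) on a lattice is given by a vector $X=(X_n)$, where $X_n$ is the amount collected on exercise at node $n$. Its *buyer's price* $b(X)$ is the largest initial debt that the holder can be sure to repay by trading and exercising.

Pennanen and King [10] wrote $b(X)$ as a mixed-integer program and found that the integrality constraints can be dropped; see also Camcı and Pınar [3]. Like the sequence form of a game [17], the resulting linear program has variables for every history. For European claims, and for the seller of an ACC, this can be avoided: once surplus cash may be discarded, one portfolio per lattice node suffices. The buyer's mixed-integer program can be shortened in the same way, and $b(X)$ obeys a backward recursion on the lattice. Later work showed that the exactness of the relaxation does not survive transaction costs [11, 14]. We ask whether it survives recombination.

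Call a maximization problem *monotone* if $X$ enters it only through inequalities $w\le\sum_n a_nX_n$ with nonnegative variables $a_n$. Its *size* is the number of these inequalities. All other variables and constraints are free of charge. We obtain three results.

First, suppose that every nonterminal node is incomplete and has children with distinct price vectors. Then a monotone convex problem whose value is $b(X)$ for all payoffs in $[0,1]$ has size at least $2^K$, whereas size one suffices in a complete market. With one stock and $d\ge3$ distinct prices following each node, the size of the program of [10] is at most the square of the optimum. For certain models with default we determine the optimum exactly. One of them has $3K+1$ nodes and optimum $2^K$.

Second, on the symmetric trinomial lattice, a monotone formulation with error $\varepsilon$ and with normalized Lagrange multipliers bounded by $B$ has size at least $\min\{2^K,(1024B^2\varepsilon)^{-1/8}\}$.

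Third, the obstruction disappears when payoffs may also be subtracted. We give an exact linear program with coefficients affine in $X$. For a fixed number of securities and bounded branching, its dimensions are quadratic in the number of nodes.

The lower bounds concern formulations that are valid for all payoffs. They say nothing about the time needed to evaluate a single price. In this they resemble the bounds on extended formulations of Yannakakis [18] and Rothvoss [13], which Hertrich and Loho [7] have applied to monotone neural networks. That theory deals with convex functions, while $b$ is in general neither convex nor concave.

The closest model to ours is that of Oliveira and Pudlák [9], whose linear programs depend monotonically on Boolean inputs; see Sheshadri [16] for recent lower bounds involving such programs. Those works charge for the whole program. With our measure of size, Boolean inputs cannot give more than a linear bound (Example 9). From this area we borrow two ideas: pairing a high input with a low one [8], and the fooling set argument [18, 4]. To our knowledge, no lower bound was known for formulations of the buyer's price.

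The recursion for $b$ is a robust Markov decision problem. For such problems, Grand-Clément and Petrik [6] gave compact approximate convex formulations with large coefficients, and Zhong and Ye [19] study linear programming representations. Polynomial-time algorithms on bit strings can also be compiled into linear programs [1]. What matters in our third result is that the real payoffs enter affinely, with no constants depending on their magnitude or precision. This identifies monotonicity as the cause of the lower bound.

Section 2 defines lattices and formulations. Section 3 proves the general lower bound, and Section 4 evaluates it. Section 5 treats approximations. Section 6 gives the small linear program, and Section 7 adds portfolio constraints to it.

## 2 Preliminaries

The nodes form finite disjoint layers $\mathcal N_0=\{0\},\mathcal N_1,\dots,\mathcal N_K$, where $K\ge1$. Their union is $\mathcal N$, and $N=|\mathcal N|$. A node $n\in\mathcal N_k$ with $k<K$ has a nonempty set of children $\mathcal C(n)\subset\mathcal N_{k+1}$. Every node except the root has at least one parent. A *scenario* is a path $\omega=(\omega_0,\dots,\omega_K)$ from the root to $\mathcal N_K$. Adapted processes may depend on the whole path so far.

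Node $n$ carries a vector $S_n\in\mathbb R^{J+1}$ of discounted prices, with $S_n^0=1$. Payoffs are discounted as well. The one-period martingale measures at a nonterminal node are
$$\mathcal M_n=\Big\{q\in\mathbb R_+^{\mathcal C(n)}\ \Big|\ \sum_m q_mS_m=S_n\Big\}.$$
We assume throughout that there is no arbitrage, so each $\mathcal M_n$ contains a strictly positive vector. The node is *incomplete* if $\mathcal M_n$ has more than one element. We write $\mathcal M$ for the polytope of martingale measures on the set of scenarios.

After elimination of the cash account, the buyer's problem of [10] is
$$
\begin{aligned}
\underset{V,\theta,e}{\text{maximize}}\quad & V\\
\text{subject to}\quad & V-\sum_{k=0}^{K-1}\theta_k\cdot(S_{\omega_{k+1}}-S_{\omega_k})\le\sum_{k=0}^Ke_kX_{\omega_k}\quad\text{for every }\omega,\\
&\sum_{k=0}^K e_k\le1,\quad e_k\in\{0,1\},\quad \theta,e\text{ adapted}.
\end{aligned}\tag{BP}
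$$
Its value is $b(X)$. Its relaxation with $e\ge0$ in place of $e_k\in\{0,1\}$ is called (BPR).

Put $H_n=0$ at terminal nodes and define recursively
$$U_n=\max\{X_n,H_n\},\qquad H_n=\min_{q\in\mathcal M_n}\sum_mq_mU_m.\tag{1}$$
By linear programming duality, at nonterminal nodes,
$$H_n=\max\{-S_n\cdot\theta\mid S_m\cdot\theta+U_m\ge0\text{ for all }m\in\mathcal C(n)\}.\tag{2}$$
After exercise, no positive debt can be repaid with certainty. Backward induction with (2) therefore shows that $U_n$ is the largest debt that a holder arriving at $n$ with an unexercised claim can repay. Thus $b(X)=U_0$. The process $U$ is the lower Snell envelope; see [5].

By (1), $b$ is nondecreasing, maps $[0,1]^{\mathcal N}$ into $[0,1]$, and satisfies
$$b(s\mathbf 1+\lambda X)=s+\lambda b(X)\qquad\text{for }X\ge0,\ s\ge0,\ \lambda\ge0.\tag{3}$$

A *formulation of size* $r\ge1$ is a set $Z$, independent of $X$, of points $z=(V,w,a)$ with $V\in\mathbb R$, $w\in\mathbb R^r$ and $a_1,\dots,a_r\in\mathbb R^{\mathcal N}$. Its *value* is
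$$f(X)=\sup\{V\mid z\in Z,\ \ w_i\le a_i\cdot X\text{ for }i=1,\dots,r\}.\tag{4}$$
The formulation is *convex* if $Z$ is convex, *monotone* if $a\ge0$ on $Z$, and *exact* if $f=b$ on $[0,1]^{\mathcal N}$. We do not require $Z$ to be closed or bounded, or the supremum to be attained. Let $r^*$ be the least size of an exact monotone convex formulation.

This definition allows any auxiliary variables. Suppose that a concave function $g_0(u)$ is maximized over a convex set, subject to $g_i(u)\le a_i(u)\cdot X$, where $g_i$ is convex and $a_i$ is affine and nonnegative on that set. The points $(V,w,a(u))$ with $V\le g_0(u)$ and $w_i\ge g_i(u)$ form a monotone convex formulation with the same value. A payoff term in the objective costs one more inequality.

The following restates the result of [10] in these terms.

**Theorem 1** *The number $r^*$ is at most the number of scenarios, and at most the number of extreme points of $\mathcal M$. In particular, $r^*=1$ in a complete market.*

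**Proof.** Let $Q^*\in\mathcal M$ use a minimizer in (1) at every node. Under $Q^*$, the process $U$ is a nonnegative supermartingale dominating $X$. Hence
$$E^{Q^*}\sum_ke_kX_{\omega_k}\le U_0$$
for every adapted $e\ge0$ with $\sum_ke_k\le1$. Taking expectations in (BPR) shows that its value is $b(X)$, which gives the first bound.

For the second, maximize $V$ over the same $e$, subject to $V\le E^Q\sum_ke_kX_{\omega_k}$ for each extreme point $Q$ of $\mathcal M$. The displayed inequality bounds the value by $b(X)$, and an optimal solution of (BP) attains it. $\square$

Without convexity, size $N$ is enough. Maximize $v_0$ subject to
$$v_n-c_n\le e_nX_n,\qquad c_n\le1-e_n,\qquad c_n\le\sum_mq_mv_m\quad(q\in\mathcal M_n),\qquad e_n\in\{0,1\},$$
where the third constraint reads $c_n\le0$ at terminal nodes. These constraints give $v_n\le X_n$ if $e_n=1$ and, by induction, $v_n\le H_n$ if $e_n=0$. For $X\in[0,1]^{\mathcal N}$ they allow $v=U$, so the formulation is exact. Whenever $r^*>N$, no convex constraints independent of $X$ can make its relaxation exact.

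## 3 The lower bound

We will compare nearly optimal solutions for one payoff with Lagrange multipliers for another. For this we need a uniform bound on the multipliers.

Write $|a_i|=\sum_na_{in}$, and let $B\ge1$. A monotone formulation is *$B$-regular* if, for each $X\in[0,1]^{\mathcal N}$, there is a $y\in\mathbb R_+^r$ such that
$$V+\sum_iy_i(a_i\cdot X-w_i)\le f(X)\quad\text{and}\quad\sum_iy_i|a_i|\le B\qquad\text{for all }z\in Z.\tag{5}$$
For instance, (BPR) is 1-regular, with $y$ the scenario probabilities under $Q^*$. In the exact case, regularity costs nothing.

**Lemma 2** *If there is an exact monotone convex formulation of size $r$, then there is one of size $r$ that is $B$-regular for some finite $B$.*

**Proof.** For $u\in[0,1]$, let
$$Z(u)=\{z\in Z\mid V\ge-1,\ w_i\le u|a_i|\text{ for all }i\},\qquad\rho_i(u)=\sup_{z\in Z(u)}|a_i|.$$
The sets $Z(u)$ are convex and increase with $u$. They are nonempty because $f(0)=0$. Each $\rho_i$ is nondecreasing, so it switches at most twice between being zero, finite and positive, and infinite. We can therefore choose $0\le u<s<t\le1$ so that no $\rho_i$ switches on $[u,t]$.

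Let $X\in[s,t]^{\mathcal N}$. Every feasible point of (4) with $V\ge-1$ lies in $Z(t)$. Since $f(X)\ge0$, replacing $Z$ by $Z(t)$ does not change $f(X)$.

If $\rho_i(t)=0$, the $i$th inequality holds everywhere on $Z(t)$, and we set $y_i=0$. For each remaining $i$, choose a point of $Z(u)$ with $|a_i|>0$. On $Z(u)$ we have
$$a_i\cdot X-w_i\ge(s-u)|a_i|\qquad\text{for all }i,$$
so the average of the chosen points satisfies all the remaining inequalities strictly. By Slater's theorem [12, Section 28], there is a $y\ge0$ for which the first inequality of (5) holds on $Z(t)$.

Apply that inequality on $Z(u)$. Since $V\ge-1$, $f(X)\le1$ and every term of the sum is nonnegative, we get $y_i|a_i|\le2/(s-u)$ there. Hence $y_i=0$ when $\rho_i(u)=\infty$, and on $Z(t)$,
$$\sum_iy_i|a_i|\le\frac2{s-u}\sum_{i:\ 0<\rho_i(u)<\infty}\frac{\rho_i(t)}{\rho_i(u)}.$$
The right side is finite and independent of $X$.

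Finally, map $Z(t)$ by
$$V'=\frac{V-s}{t-s},\qquad w_i'=\frac{w_i-s|a_i|}{t-s},\qquad a'=a.$$
The problem for the image at $X\in[0,1]^{\mathcal N}$ is a rescaling of the problem for $Z(t)$ at $s\mathbf 1+(t-s)X$. It has the same multipliers, and it is exact by (3). $\square$

Assume for the rest of this section that the children of each node have distinct price vectors. At every nonterminal node, fix a portfolio $h_n$ whose gains
$$g_n(m)=h_n\cdot(S_m-S_n),\qquad m\in\mathcal C(n),$$
are distinct. A child $c$ of $n$ is *critical* if some $q\in\mathcal M_n$ has $q_c>0$ and $q_m=0$ whenever $g_n(m)<g_n(c)$. In words, $c$ is the worst outcome for $h_n$ that is possible under $q$. We fix one such $q$ and call it the *witness* of the step from $n$ to $c$. A scenario is *critical* if each of its steps goes to a critical child.

Scale the portfolios so that $|g_n|\le1$. Choose $\gamma,p\in(0,1]$ so that the gains at any two children of a node differ by at least $\gamma$, and every witness has $q_c\ge p$. Put $\delta=\gamma/7$.

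To each critical scenario $\omega$ we attach a payoff $Y=Y^\omega$. Let
$$v_0=Y_0=\tfrac12,\qquad v_{k+1}=v_k+\delta^{k+1}g_{\omega_k}(\omega_{k+1}).$$
For $m\in\mathcal N_{k+1}$, let $Y_m=v_k+\delta^{k+1}\varphi_m$, where
$$\varphi_m=\begin{cases}g_{\omega_k}(m)&\text{if }m\in\mathcal C(\omega_k)\text{ and }g_{\omega_k}(m)\ge g_{\omega_k}(\omega_{k+1}),\\2&\text{otherwise.}\end{cases}$$
Then $Y_{\omega_k}=v_k$. Summing a geometric series gives
$$|Y_m-v_k|\le3\delta^{k+1}\qquad\text{for every node }m\text{ after stage }k.\tag{6}$$
In particular, $1/14\le Y\le1$.

Order the critical scenarios by writing $\omega\prec\omega'$ if $\omega$ has the smaller gain at the first step where they differ.

**Lemma 3** *The payoffs $Y^\omega$ have the following properties.*

1. *If $k<K$ and $n\in\mathcal N_k\setminus\{\omega_k\}$, then $Y^\omega_n\ge Y^\omega_m$ for all $m\in\mathcal N_{k+1}$.*
2. *If $k<K$ and $q\in\mathcal M_{\omega_k}$, then $\sum_mq_mY_m^\omega\ge v_k$. Equality holds for the witness of the step to $\omega_{k+1}$.*
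3. *If $\omega\prec\omega'$, then $Y^\omega\le Y^{\omega'}$, and the difference at $\omega_K$ is at least $\delta^K$.*

**Proof.** In 1 we have $k\ge1$ and $\varphi_n\ge\varphi_{\omega_k}+\gamma$. Thus $Y_n\ge v_k+7\delta^{k+1}$, and (6) applies.

For 2, note that $g_{\omega_k}$ has mean zero under every $q\in\mathcal M_{\omega_k}$. On the children of $\omega_k$ we have $\varphi\ge g_{\omega_k}$, with equality on the support of the witness.

For 3, suppose the scenarios first differ at stage $k+1$, and mark quantities belonging to $\omega'$ by a prime. The payoffs agree up to stage $k$. At stage $k+1$, the function $\varphi'$ is obtained from $\varphi$ by raising some values to 2, including the value at $\omega_{k+1}$. So $Y'\ge Y$ on this layer, with a difference of at least $\delta^{k+1}$ at $\omega_{k+1}$. At any later node, (6) gives
$$Y'_m-Y_m\ge v'_{k+1}-v_{k+1}-6\delta^{k+2}\ge\gamma\delta^{k+1}-6\delta^{k+2}=\delta^{k+2}\ge\delta^K.\qquad\square$$

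We now show that no inequality of a formulation can serve two members of this chain.

**Theorem 4** *Suppose that the children of each node have distinct price vectors, and let $L$ be the number of critical scenarios. Then $r^*\ge L$. Moreover, every $B$-regular monotone formulation of size $r<L$ satisfies*
$$\sup_{X\in[0,1]^{\mathcal N}}|f(X)-b(X)|\ge\frac{(p^3\delta)^K}{16r^2B^2}.$$

**Proof.** By Lemma 2, the first claim follows from the second. Denote the supremum by $\varepsilon$ and put $P=p^K$. If the second claim fails, we can choose $\eta$ with
$$\frac{4\varepsilon}{P}<\eta<\frac{P^2\delta^K}{4r^2B^2}.\tag{7}$$
Note that $\eta<1/14$.

For each critical $\omega$, define two payoffs in $[0,1]^{\mathcal N}$. The payoff $X^\omega$ is $Y^\omega$ with the values at $\omega_0,\dots,\omega_{K-1}$ replaced by zero. The payoff $W^\omega$ is $Y^\omega$ with $\eta$ subtracted at $\omega_0,\dots,\omega_K$. We claim that
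$$b(X^\omega)\ge\tfrac12,\qquad b(W^\omega)\le\tfrac12-P\eta.\tag{8}$$

For $X^\omega$, we have $U\ge Y^\omega$ off the path and at $\omega_K$. Part 2 of Lemma 3 carries this inequality backwards along the path to the root.

For $W^\omega$, we show by backward induction that $U\le Y^\omega$ everywhere and $U_{\omega_k}\le v_k-p^{K-k}\eta$. This is clear at stage $K$. Off the path, the induction step is part 1 of the lemma. At $\omega_k$ the payoff is $v_k-\eta$, and using the witness in (1) gives $H_{\omega_k}\le v_k-p\cdot p^{K-k-1}\eta$. This proves (8).

Since $\varepsilon<P\eta/4$, there is a point $(V^\omega,w^\omega,a^\omega)$, feasible for $X^\omega$, with $V^\omega\ge\frac12-P\eta/4$. Likewise, $f(W^\omega)\le\frac12-3P\eta/4$. Let $y^\omega$ satisfy (5) for $W^\omega$, and define
$$R_n(\omega,\omega')=\sum_{i=1}^ra^\omega_{in}\,y_i^{\omega'}.$$
These numbers are nonnegative, and their sum over $n$ is at most $B$. Insert the point for $X^\omega$ into (5) for $W^{\omega'}$, and use $w^\omega_i\le a_i^\omega\cdot X^\omega$. This gives
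$$\sum_nR_n(\omega,\omega')\,(X_n^\omega-W_n^{\omega'})\ge\frac{P\eta}2\qquad\text{for all critical }\omega,\omega'.\tag{9}$$

When $\omega'=\omega$, the difference in (9) is $\eta$ at $\omega_K$ and nonpositive elsewhere. Hence $R_{\omega_K}(\omega,\omega)\ge P/2$, and some index $i=i(\omega)$ satisfies
$$a^\omega_{i\omega_K}\,y_i^\omega\ge\frac P{2r}.$$

When $\omega\prec\omega'$, part 3 of Lemma 3 shows that the difference is at most $\eta$ everywhere and at most $\eta-\delta^K$ at $\omega_K$. Hence
$$R_{\omega_K}(\omega,\omega')\le\frac{\eta B}{\delta^K}.$$

Since $r<L$, two critical scenarios $\omega\prec\omega'$ have the same index $i$. Regrouping the factors,
$$\frac{P^2}{4r^2}\le\big(a^\omega_{i\omega_K}y_i^{\omega}\big)\big(a^{\omega'}_{i\omega'_K}y_i^{\omega'}\big)=\big(a^\omega_{i\omega_K}y_i^{\omega'}\big)\big(a^{\omega'}_{i\omega'_K}y_i^{\omega}\big)\le\frac{\eta B}{\delta^K}\,B.$$
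This contradicts (7). $\square$

## 4 Incomplete lattices

It remains to choose the portfolios $h_n$ and count. The first bound holds for any number of securities and any pattern of recombination.

**Theorem 5** *If every nonterminal node is incomplete and has children with distinct price vectors, then $r^*\ge2^K$.*

**Proof.** Fix a nonterminal node $n$, and let $\Pi$ be the convex hull of its children's price vectors. We first find a child $c$ and a $\bar q\in\mathcal M_n$ such that $S_c$ is a vertex of $\Pi$ and $\bar q_c=0$.

Start from a strictly positive $q\in\mathcal M_n$. If all children are vertices, move along the line through $q$ and another element of $\mathcal M_n$ until a coordinate vanishes. Otherwise, the price vector of some child $l$ that is not a vertex is a convex combination $\sum_m\lambda_mS_m$ of vertices. Transfer mass from these vertices to $l$, in the proportions $\lambda_m$, until one of them has none left.

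Choose $h_n$ so that $c$ is the unique minimizer of $g_n$, and perturb it slightly so that all gains are distinct. Then $c$ is critical, with witness $q$. The minimizer of $g_n$ over the support of $\bar q$ is a second critical child. Thus $L\ge2^K$, and Theorem 4 applies. $\square$

With one stock, the bound grows with the number of branches.

**Theorem 6** *If $J=1$ and every nonterminal node has $d$ children with distinct prices, then*
$$\lceil d/2\rceil^K\le r^*\le d^K.$$
*For $d\ge3$, the size of (BPR) is therefore at most $(r^*)^2$.*

**Proof.** Take $h_n=(0,-1)$. Every child $c$ with $S_c^1\ge S_n^1$ is critical. If equality holds, the point mass at $c$ is a witness. If not, absence of arbitrage provides a child with price below $S_n^1$, and the martingale measure on these two children is a witness.

In the same way, $h_n=(0,1)$ makes every child with $S_c^1\le S_n^1$ critical. At each node, one of the two choices gives at least $\lceil d/2\rceil$ critical children. Now use Theorems 4 and 1, and the inequality $\lceil d/2\rceil^2\ge d$ for $d\ge3$. $\square$

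For the usual trinomial lattice this leaves $r^*$ between $2^K$ and $3^K$, and we have not determined the growth rate. The next example shows that Theorem 4 can be exactly attained.

**Example 7** Consider one stock that may default, and let $d\ge2$. A node is *live* if the stock price is positive and *dead* if it is zero. The root is live. Each nonterminal live node has one dead child and $d$ live children with distinct prices, none below its own. Each nonterminal dead node has a single dead child. Then
$$r^*=d^K.$$

Indeed, with $h_n=(0,-1)$ all $d^K$ scenarios without default are critical, so $r^*\ge d^K$. For the reverse inequality, let $c$ be a live child of $n$. Let $q^c$ put mass $S^1_n/S^1_c$ on $c$ and the rest on the dead child. Every $q\in\mathcal M_n$ is the convex combination of the $q^c$ with weights $q_cS_c^1/S_n^1$. By backward induction, $\mathcal M$ is the convex hull of $d^K$ measures, one for each scenario without default. Theorem 1 now applies.

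The lattice can be very small. Let the initial price be 1. At stage $k\ge1$, take one dead node and $d$ live nodes with prices $(k-1)d+2,\dots,kd+1$, and make them all children of every live node of the previous stage. Then $N=(d+1)K+1$, so $r^*$ is exponential in the total number of nodes.

## 5 Approximate formulations

The *symmetric trinomial lattice* has one stock whose price changes by $-1$, $0$ or $1$ in each period.

**Theorem 8** *On the symmetric trinomial lattice, a $B$-regular monotone formulation with $|f-b|\le\varepsilon$ on $[0,1]^{\mathcal N}$, where $\varepsilon>0$, has size*
$$r\ge\min\{2^K,\ (1024B^2\varepsilon)^{-1/8}\}.$$

**Proof.** Suppose $r<2^K$, and choose $k\le K$ with $r<2^k\le2r$. Restrict the formulation to payoffs that vanish after stage $k$. This gives a $B$-regular monotone formulation with error at most $\varepsilon$ for the lattice with $k$ periods. With $h_n=(0,-1)$, that lattice has $L=2^k$, $p=1/2$ and $\delta=1/7$. Since $56^k\le(2r)^6$, Theorem 4 gives
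$$\varepsilon\ge\frac{56^{-k}}{16r^2B^2}\ge\frac1{1024r^8B^2}.\qquad\square$$

Two examples, valid on every lattice, show the limits of such a bound. When $B\ge N$, the dependence on $1/\varepsilon$ cannot be more than polynomial. When $B$ is unrestricted, size $N$ suffices for every positive error.

**Example 9** Let $\ell$ be a positive integer. Take as variables a probability measure $\nu$ on the grid $\{0,1/\ell,\dots,1\}^{\mathcal N}$ and slacks $\sigma_{nj}\ge0$. Write $u_{nj}=\nu\{\xi\mid\xi_n=j/\ell\}$. Maximize $E^\nu b(\xi)-\sum_{n,j}\sigma_{nj}$ subject to
$$u_{nj}\,j/\ell-\sigma_{nj}\le u_{nj}X_n,\qquad n\in\mathcal N,\ j=1,\dots,\ell.$$
The value is the maximum over the grid of $b(\xi)-\sum_n(\xi_n-X_n)^+$. By (3) and monotonicity of $b$, it lies between $b(X)-1/\ell$ and $b(X)$ on $[0,1]^{\mathcal N}$, and it equals $b(X)$ on the grid. The formulation is monotone and convex, has size $N\ell$, and is $N$-regular with $y_{nj}=1_{\{j/\ell>X_n\}}$.

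**Example 10** We use the exponential change of variables of Schewe [15] and Grand-Clément and Petrik [6]. For $\lambda>0$, let $\psi$ be the convex conjugate of $x\mapsto\exp(\lambda x)$. The inequality $c_n+\psi(e_n)\le e_nX_n$ has a solution $e_n\ge0$ exactly when $c_n\le\exp(\lambda X_n)$. Maximize $\lambda^{-1}\log u_0$ subject to these $N$ inequalities and
$$0<u_n\le c_n+\prod_mu_m^{q_m}\qquad(q\in\mathcal M_n),$$
with the product omitted at terminal nodes. This formulation is monotone and convex. On nonnegative payoffs, its value follows (1) with the maximum at nonterminal nodes replaced by $\lambda^{-1}\log(\exp(\lambda X_n)+\exp(\lambda H_n))$. The error is thus at most $K\lambda^{-1}\log2$.

## 6 A linear program on the lattice

We now drop monotonicity. No assumption on the lattice is needed beyond absence of arbitrage.

As in (BPR) and in disjunctive programming [2], we scale a continuation problem by the fraction of the claim that is kept. Nesting these scalings produces one copy per history. We avoid the nesting through the identity
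$$s\max\{X,H\}=\min\{sX+(H-X)^+,\ sH+(X-H)^+\},\qquad0\le s\le1.$$
The two positive parts do not depend on $s$, so all copies can share them. We bound the first from below by a hedge and the second by a martingale measure.

Each node $n$ has three *shared* variables: $e_n\in[0,1]$, $\alpha_n\ge0$ and $\beta_n\ge0$. It also has two blocks of constraints with variables of their own. Let $\mathcal D(n)$ be the set of strict descendants of $n$, and let $\bar{\mathcal D}(n)=\mathcal D(n)\cup\{n\}$.

The *hedging block* of $n$ has variables $\theta_m$ for $m\in\bar{\mathcal D}(n)$ and $v_m$ for $m\in\mathcal D(n)$:
$$
\begin{aligned}
&S_l\cdot\theta_m+v_l\ge0&&m\in\bar{\mathcal D}(n)\setminus\mathcal N_K,\ l\in\mathcal C(m),\\
&S_m\cdot\theta_m\ge0&&m\in\bar{\mathcal D}(n)\cap\mathcal N_K,\\
&v_m\le(1-e_n)X_m+\alpha_m&&m\in\mathcal D(n),\\
&v_m\le-S_m\cdot\theta_m+\beta_m&&m\in\mathcal D(n),\\
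&\alpha_n\le-S_n\cdot\theta_n-(1-e_n)X_n.
\end{aligned}\tag{10}
$$

The *pricing block* of $n$ has nonnegative variables $\mu_{ml}$, $x_l$ and $y_m$. They are the masses that move along an arc, stop at a node, and continue from a node:
$$
\begin{aligned}
&y_n=e_n,\\
&\sum_{l\in\mathcal C(m)}\mu_{ml}S_l=y_mS_m&&m\in\bar{\mathcal D}(n)\setminus\mathcal N_K,\\
&x_l+y_l=\sum_{m\in\bar{\mathcal D}(n):\ l\in\mathcal C(m)}\mu_{ml}&&l\in\mathcal D(n),\\
&x_l\le e_l,\qquad y_l\le1-e_l&&l\in\mathcal D(n),\\
&\beta_n\le e_nX_n-\sum_{l\in\mathcal D(n)}x_lX_l.
\end{aligned}\tag{11}
$$

Let (LP) be the problem of maximizing $X_0+\alpha_0$ subject to (10) and (11) for all $n$. Its coefficients are affine in $X$. If the lattice has $A$ arcs, it has $O(N(A+(J+1)N))$ variables and constraints. Monotonicity fails only in the last lines of (10) and (11).

**Theorem 11** *For every $X\in\mathbb R^{\mathcal N}$, the optimum value of (LP) is $b(X)$. Every feasible solution has $e_n=1$ where $X_n>H_n$ and $e_n=0$ where $X_n<H_n$.*

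**Proof.** We show by backward induction on $n$ that every feasible solution satisfies
$$0\le\alpha_n\le(1-e_n)(H_n-X_n),\qquad0\le\beta_n\le e_n(X_n-H_n).\tag{12}$$
This gives the statement about $e$, as well as $X_0+\alpha_0\le U_0$. Assume that (12) holds on $\mathcal D(n)$.

In the hedging block of $n$, a second backward induction gives
$$-S_m\cdot\theta_m\le(1-e_n)H_m\ \text{ on }\bar{\mathcal D}(n),\qquad v_m\le(1-e_n)U_m\ \text{ on }\mathcal D(n).$$
At a terminal node, the first inequality is a constraint. At any other node, a minimizer $q$ in (1) gives
$$-S_m\cdot\theta_m=-\sum_lq_lS_l\cdot\theta_m\le\sum_lq_lv_l\le(1-e_n)H_m.\tag{13}$$
For the second inequality, use (12) at $m$. If $X_m\ge H_m$, then $\alpha_m=0$ and the third line of (10) applies. Otherwise $\beta_m=0$ and the fourth line applies. The last line of (10) now gives the bound on $\alpha_n$.

In the pricing block of $n$, a maximizer $\theta$ in (2) at a nonterminal node $m$ gives
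$$y_mH_m=-\sum_l\mu_{ml}S_l\cdot\theta\le\sum_l\mu_{ml}U_l.\tag{14}$$
At terminal nodes, $y_mH_m=0$. Let $l\in\mathcal D(n)$. If $x_l>0$, then $e_l>0$, so $U_l=X_l$ by (12). If $y_l>0$, then $e_l<1$, so $U_l=H_l$. Summing (14) over $m$ therefore yields
$$e_nH_n+\sum_{l\in\mathcal D(n)}y_lH_l\le\sum_{l\in\mathcal D(n)}(x_l+y_l)U_l=\sum_{l\in\mathcal D(n)}(x_lX_l+y_lH_l).$$
Thus $e_nH_n\le\sum_lx_lX_l$, and the last line of (11) gives the bound on $\beta_n$. This proves (12).

It remains to attain $U_0$. Let $e_n=1$ if $X_n\ge H_n$ and $e_n=0$ otherwise, and put $\alpha_n=U_n-X_n$ and $\beta_n=U_n-H_n$.

If $e_n=0$, then $\beta_n=0$, and we set the variables of the pricing block to zero. In the hedging block we take $v=U$ and the maximizers in (2), with $\theta_m=0$ at terminal nodes.

If $e_n=1$, then $\alpha_n=0$, and we set the variables of the hedging block to zero. For the pricing block, start a Markov chain at $n$ whose transition probabilities are minimizers in (1). Stop it at the first strict descendant $l$ with $e_l=1$, if there is one. Let $\mu$, $x$ and $y$ be its probabilities of moving, stopping and continuing. Then (14) holds with equality, so $\sum_lx_lX_l=H_n$, and (11) is satisfied. $\square$

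On the small lattice of Example 7 with $d=2$, problem (LP) has $O(K^2)$ variables and constraints in total. A monotone convex formulation of the same function needs $2^K$ inequalities for the payoffs alone.

## 7 Portfolio constraints

Section 6 of [10] adds a requirement $\theta_k\in C$ to (BP). Suppose that $C=\{\theta\mid F\theta\le\kappa\}$, where $\kappa\ge0$ and the cash column of $F$ is zero.

The relaxation is then no longer exact. Let a stock move from 2 to 1 or 3 in one period, with $|\theta^1|\le1/2$. Let the claim pay $1/2$ at once, or 0 and 2 respectively at the end. Either exercise date gives the value $1/2$, but exercising half at each date gives $3/4$.

Problem (LP) can be adapted as follows. For each nonterminal $m\in\bar{\mathcal D}(n)$, add the constraint $F\theta_m\le(1-e_n)\kappa$ to (10). For the same nodes, add a variable $\pi_m\ge0$ to (11) and replace its second line by
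$$\sum_l\mu_{ml}S_l-F^{\mathsf T}\pi_m=y_mS_m.$$
Finally, subtract $\sum_m\kappa\cdot\pi_m$ from the right side of the last line of (11). Each row of $F$ adds $O(N^2)$ variables and constraints.

**Theorem 12** *For $C$ as above and every $X\in\mathbb R^{\mathcal N}$, the optimum value of the modified (LP) is the buyer's price under the constraints $\theta_k\in C$, with exercise at a single stopping time.*

**Proof.** Cash is unconstrained, $0\in C$ and there is no arbitrage. The largest debt that can be repaid after exercise is therefore still zero. Hence the price is $U_0$, where $U_n=\max\{X_n,H_n\}$ and $H_n$ is given by (2) with $\theta\in C$. By duality,
$$H_n=\min\Big\{\sum_mq_mU_m+\kappa\cdot\pi\ \Big|\ q\ge0,\ \pi\ge0,\ \sum_mq_mS_m-F^{\mathsf T}\pi=S_n\Big\}.$$
Both problems are feasible, so both optima are attained. The cash coordinate shows that $q$ is a probability vector.

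With an optimal pair $(q,\pi)$ at $m$, inequality (13) becomes
$$-S_m\cdot\theta_m\le\sum_lq_lv_l+(1-e_n)\kappa\cdot\pi\le(1-e_n)H_m.$$
With an optimal portfolio at $m$, inequality (14) becomes
$$y_mH_m\le\sum_l\mu_{ml}U_l+\kappa\cdot\pi_m.$$
The extra terms are those subtracted in the last line of (11), so (12) follows as before. The solution constructed in Theorem 11 remains feasible if we take $\pi_m$ to be $y_m$ times the optimal $\pi$ at $m$. $\square$

## References

[1] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Appl. Math.*, 265:22–39, 2019.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[3] A. Camcı and M. Ç. Pınar. Pricing American contingent claims by stochastic linear programming. *Optimization*, 58(6):627–640, 2009.

[4] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.*, 313(1):67–83, 2013.

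[5] H. Föllmer and A. Schied. *Stochastic finance: an introduction in discrete time*. Walter de Gruyter, Berlin, 2002.

[6] J. Grand-Clément and M. Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.

[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[8] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2):255–265, 1990.

[9] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. ECCC Report TR17-106, 2017.

[10] T. Pennanen and A. King. Arbitrage pricing of American contingent claims in incomplete markets – a convex optimization approach. IBM Research Report, 2004.

[11] M. Ç. Pınar and A. Camcı. An integer programming model for pricing American contingent claims under transaction costs. *Comput. Econ.*, 39:1–12, 2012.

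[12] R. T. Rockafellar. *Convex analysis*. Princeton University Press, 1970.

[13] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[14] A. Roux and T. Zastawniak. American options with gradual exercise under proportional transaction costs. arXiv:1308.2688, 2013.

[15] S. Schewe. From parity and payoff games to linear programming. In *Mathematical Foundations of Computer Science 2009*, pages 675–686. Springer, 2009.

[16] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

[17] B. von Stengel. Efficient computation of behavior strategies. *Games Econom. Behav.*, 14(2):220–246, 1996.

[18] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43(3):441–466, 1991.

[19] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
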